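\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}

\title{A short proof of exponential adaptive consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Choi and Jang that concurrent learning yields exponential consensus and parameter convergence for linear agents with matched uncertainty. The hypotheses are those of their proof: a connected undirected graph, stabilizable agents, bounded continuous regressors, stored data of full rank, and a coupling gain of at least $1/(2\lambda_2)$, where $\lambda_2$ is the algebraic connectivity. We write one scalar identity on each edge and one at each vertex, and add them. The resulting decay exponent does not depend on the graph. Under the same hypotheses, the computation also gives consensus up to an $O(\sigma)$ error for a uniform quantizer of level $\sigma$.
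\end{abstract}

\maketitle

\section{Introduction}

In adaptive consensus, a group of agents must agree on a common trajectory while each of them learns an unknown part of its own dynamics. We are concerned with the speed of this process for linear agents whose uncertainty enters through the input channel.

The work \cite{MRS} of Mei, Ren and Song obtained asymptotic consensus for such agents. The work \cite{ChJ} of Choi and Jang added the concurrent learning term of Chowdhary and Johnson \cite{CJ} to the update rule. Its main theorem \cite[Theorem 2.2]{ChJ} gives exponential convergence on a connected undirected graph when the stored data have full rank and the gain is large enough. The proof there is the only one we know. It stacks the agents into one system and expands the derivative of a Lyapunov function in Kronecker products. It then compares the dissipation with the Lyapunov function by passing through the average state and the algebraic connectivity.

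Our purpose is to prove this theorem without those steps. The difference of two agents obeys the equation of a single agent, so the Riccati equation can be applied on one edge at a time. On an edge, the comparison of dissipation with energy is just $z^TPz\le\|P\|\,|z|^2$. One summation by parts then collects all the remaining terms. Since the comparison no longer involves the graph, the exponent improves from at most $\min\{\lambda_2/(\lambda_n\|P\|),\mu\}$ in \cite{ChJ} to $\min\{1/\|P\|,2\mu\}$. Here $P$ is the Riccati matrix, $\mu$ measures the richness of the stored data, and $\lambda_2,\lambda_n$ are the extreme positive Laplacian eigenvalues. The required gain $1/(2\lambda_2)$ is unchanged.

The proof is still a Lyapunov argument, and its ingredients are known. The Lyapunov function is that of \cite{ChJ}, with one weight corrected. The cancellation of the regressor is the usual device of adaptive control; see \cite[Section II]{ICZF} for networks. Tuna \cite{T} used the Riccati gain to synchronize known linear systems. Working on edges comes from the passivity approach of Arcak \cite{A} and the edge agreement of Zelazo and Mesbahi \cite{ZM}. Nguyen \cite{N} combined edge dynamics with the Riccati equation, and Andrieu et al.\ \cite{AAC} used edge energies to synchronize nonlinear agents. Our contribution is to arrange these ideas so that the decay estimate follows from two scalar identities.

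We also recover the quantized result \cite[Theorem 4.1]{ChJ} under the same hypotheses. It requires one more inner product to be estimated.

Section \ref{s2} fixes the notation and states the theorem, which is proved in Section \ref{s3}. Section \ref{s4} treats quantization. Section \ref{s5} tests the gain, the exponent and the corrected weight on explicit examples.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Graph theory}
Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}=a_{ji}\ge0$ that are positive exactly on the edges. For families of vectors $v=(v_1,\dots,v_n)$ and $w=(w_1,\dots,w_n)$, put
\[
v_{ij}=v_i-v_j,\qquad (\cL v)_i=\sum_j a_{ij}v_{ij},\qquad
\langle v,w\rangle=\sum_i v_i^Tw_i .
\]
Grouping the terms $(i,j)$ and $(j,i)$ gives the summation by parts formula
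\begin{equation}\label{parts}
\langle \cL v,w\rangle=\sum_{i<j}a_{ij}\,v_{ij}^Tw_{ij}.
\end{equation}
Thus the Laplacian $\cL$ is symmetric and positive semidefinite, and its kernel consists of the constant families. It acts on each coordinate separately, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

\subsection{Problem statement}
Agent $i$ has state $x_i\in\R^p$, input $u_i\in\R^q$ and an unknown constant parameter $\theta_i\in\R^m$. It evolves by
\begin{equation}\label{plant}
\dot x_i=Ax_i+B\big(u_i+\Phi_i(t,x_i)\theta_i\big).
\end{equation}

\begin{ass}\label{ass}
The regressors $\Phi_i:[0,\infty)\times\R^p\to\R^{q\times m}$ are continuous with $\|\Phi_i\|\le M$, and $(A,B)$ is stabilizable.
\end{ass}

The controller is built from the symmetric positive definite solution $P$ of
\begin{equation}\label{are}
A^TP+PA=PBB^TP-I_p,
\end{equation}
which exists for every stabilizable pair \cite{S}. Agent $i$ also stores values $\Phi_{i,1},\dots,\Phi_{i,r}$ of its regressor.

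\begin{cond}\label{cond}
Each of the $n$ matrices $Z_i=[\Phi_{i,1}^T,\dots,\Phi_{i,r}^T]$ has rank $m$. Equivalently, the matrices $S_i=\sum_k\Phi_{i,k}^T\Phi_{i,k}$ satisfy $\mu:=\min_i\lambda_{\min}(S_i)>0$.
\end{cond}

This is the rank condition of \cite{ChJ}, in the form used in \cite[(3.4)]{ChJ}. Let $\hat\theta_i$ be the estimate of $\theta_i$, let $\tth_i=\hat\theta_i-\theta_i$, and abbreviate $\Phi_i=\Phi_i(t,x_i)$. The control and the update rule of \cite{ChJ} are
\begin{equation}\label{control}
u_i=-\alpha B^TP(\cL x)_i-\Phi_i\hat\theta_i,\qquad
\dot{\hat\theta}_i=\Phi_i^TB^TP(\cL x)_i-S_i\tth_i .
\end{equation}
As usual in concurrent learning, evaluating $S_i\tth_i$ requires recorded values of $\Phi_{i,k}\theta_i$. We measure the error by
\begin{equation}\label{V}
V=\sum_{i<j}a_{ij}\,x_{ij}^TPx_{ij}+\sum_i|\tth_i|^2 .
\end{equation}

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} and Condition \ref{cond} hold and that $\alpha\ge1/(2\lambda_2)$. Then every solution of \eqref{plant}, \eqref{control} extends to all $t\ge0$ and satisfies
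\begin{equation}\label{decay}
V(t)\le e^{-\kappa t}V(0),\qquad \kappa=\min\{1/\|P\|,\,2\mu\}.
\end{equation}
\end{thm}

Exponential decay of $V$ is the meaning of exponential stability in \cite{ChJ}. By \eqref{parts}, the first sum in \eqref{V} lies between $\lambda_2\lambda_{\min}(P)$ and $\lambda_n\|P\|$ times $\sum_i|x_i-\bar x|^2$, where $\bar x$ is the average state. So $V$ is comparable to the squared consensus error plus the squared parameter error.

In \cite{ChJ} the bound on $\alpha$ is imposed during the proof, although it is absent from the statement. Section \ref{s5} shows that the theorem is false without it.

\subsection{Quantized communication}
For $\sigma>0$, let $q_u(s)=\sigma\lfloor s/\sigma+1/2\rfloor$, applied to vectors coordinatewise. Then $q_u(x)-x$ lies in the cube $Q=[-\sigma/2,\sigma/2]^{np}$. When only quantized states are exchanged, \eqref{control} becomes
\begin{equation}\label{qcontrol}
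u_i=-\alpha B^TP(\cL q_u(x))_i-\Phi_i\hat\theta_i,\qquad
\dot{\hat\theta}_i=\Phi_i^TB^TP(\cL q_u(x))_i-S_i\tth_i .
\end{equation}

\section{Main Result}\label{s3}

\begin{proof}[Proof of Theorem \ref{main}]
Put $y_i=B^TPx_i$, $g_i=\Phi_i\tth_i$ and $f=-\alpha\cL y-g$. The closed loop reads
\begin{equation}\label{loop}
\dot x_i=Ax_i+Bf_i,\qquad \dot{\tth}_i=\Phi_i^T(\cL y)_i-S_i\tth_i .
\end{equation}
In particular $\dot x_{ij}=Ax_{ij}+Bf_{ij}$. Using \eqref{are}, we get on each edge and at each vertex
\begin{equation}\label{local}
\begin{aligned}
\tfrac{d}{dt}\,x_{ij}^TPx_{ij}&=-|x_{ij}|^2+y_{ij}^T(y+2f)_{ij},\\
\tfrac{d}{dt}\,|\tth_i|^2&=-2\tth_i^TS_i\tth_i+2(\cL y)_i^Tg_i .
\end{aligned}
\end{equation}
In each line, the first term on the right is at most $-\kappa$ times the quantity being differentiated. Summing as in \eqref{V} and applying \eqref{parts}, we obtain
\begin{equation}\label{sum}
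\dot V+\kappa V\le\langle\cL y,\;y+2f+2g\rangle=\langle\cL y,\;y-2\alpha\cL y\rangle\le0,
\end{equation}
because $\lambda(1-2\alpha\lambda)\le0$ for every eigenvalue $\lambda$ of $\cL$. This gives \eqref{decay} as long as the solution exists. Hence $\tth$, $\cL y$ and $f$ stay bounded, so \eqref{loop} admits no blow-up in finite time.
\end{proof}

\begin{rem}
The bound $M$ was used only to exclude blow-up. Linear growth $\|\Phi_i(t,z)\|\le M(1+|z|)$ is enough for this, since it gives $|\dot x_i|\le c(1+|x_i|)$ along each solution. Thus Theorem \ref{main} also holds for affine regressors, such as those simulated in \cite{ChJ}.
\end{rem}

\section{Quantized version}\label{s4}

The closed loop \eqref{plant}, \eqref{qcontrol} has the form $\dot z=h(t,z)$ with $z=(x,\tth)$ and $h$ discontinuous. Following \cite{ChJ,ZZHW}, we consider Krasovskii solutions. These are the locally absolutely continuous curves such that, for almost every $t$,
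\[
\dot z(t)\in\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{h(t,z'):|z'-z(t)|<\delta\}.
\]
They exist locally and can be continued while they remain bounded \cite[\S7]{F}.

\begin{thm}\label{quant}
Under the hypotheses of Theorem \ref{main}, every Krasovskii solution of \eqref{plant}, \eqref{qcontrol} extends to all $t\ge0$ and satisfies
\[
V(t)\le e^{-\kappa t/2}V(0)+C^2\sigma^2,
\]
where $C=\kappa^{-1}\lambda_n\sqrt{np}\,\|PB\|\big(M+\alpha\sqrt{\lambda_n\|B^TPB\|}\big)$.
\end{thm}

\begin{proof}
We can write $h(t,z)=H(t,z,q_u(x)-x)$, where $H$ is continuous and is affine in its last argument. The set $H(t,z,Q)$ is compact and convex. Each of its closed $\varepsilon$-neighborhoods is convex and contains $h(t,z')$ for all $z'$ near $z$. Hence $\dot z\in H(t,z,Q)$ almost everywhere.

So for almost every $t$ there is $v\in Q$ such that, with $w_i=B^TPv_i$, the equations \eqref{loop} and \eqref{local} hold after replacing $\cL y$ by $\cL y+\cL w$, also in the definition of $f$. The summation \eqref{sum} now gives
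\begin{equation}\label{qsum}
\dot V+\kappa V\le2\langle\cL w,\;g-\alpha\cL y\rangle .
\end{equation}
We have $2|\cL w|\le\lambda_n\sqrt{np}\,\|PB\|\sigma$ and $|g|\le M\sqrt V$. Moreover,
\[
|\cL y|^2\le\lambda_n\langle\cL y,y\rangle
=\lambda_n\sum_{i<j}a_{ij}|B^TPx_{ij}|^2\le\lambda_n\|B^TPB\|\,V .
\]
Therefore $\dot V+\kappa V\le\kappa C\sigma\sqrt V\le\frac\kappa2(V+C^2\sigma^2)$. This says that $e^{\kappa t/2}(V-C^2\sigma^2)$ is nonincreasing, which proves the estimate. Blow-up is excluded as before.
\end{proof}

The term $\langle\cL w,g\rangle$ in \eqref{qsum} comes from quantizing the update rule. It is missing from \cite[(4.15)]{ChJ}, and it is the reason that $C$ involves $M$.

\section{Examples}\label{s5}

Throughout this section $p=q=m=r=1$ and $\Phi_i\equiv1$, so that $S_i=\mu=1$. For $A=a$ and $B=1$ we have $P=a+\sqrt{a^2+1}$. If $\varphi$ is a unit eigenvector of $\cL$ for $\lambda_2$, then $x=\xi\varphi$ and $\tth=\eta\varphi$ solve \eqref{loop} whenever
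\begin{equation}\label{mode}
\dot\xi=(a-\alpha\lambda_2P)\xi-\eta,\qquad \dot\eta=\lambda_2P\xi-\eta .
\end{equation}

First we test the gain. Let $0<\alpha<1/(2\lambda_2)$. Since $P/a\to2$ as $a\to\infty$, the trace $a-\alpha\lambda_2P-1$ of \eqref{mode} is positive for large $a$. Then \eqref{mode} has an unbounded solution, and by the second equation its component $\xi$ is unbounded. So on any given graph, no gain below $1/(2\lambda_2)$ yields consensus for all stabilizable pairs.

Next we test the exponent. Take $A=-1$ and $B=1$, so that $\kappa=2\mu=2$. If all agents have the same state and the same parameter error, then $V(t)=e^{-2t}V(0)$. Take instead $A=-1/2$ and $B=0$, so that $P=1$ and $\kappa=1/\|P\|=1$. If $\tth(0)=0$, then $V(t)=e^{-t}V(0)$. Thus \eqref{decay} can be an equality with either entry of the minimum active.

Finally, the function used in \cite{ChJ} carries the weight $\frac12$ on the second sum in \eqref{V}. It is within a factor $2$ of $V$, so it decays exponentially by Theorem \ref{main}. However, its cross terms do not cancel, and it need not be monotone. Take the complete graph on five vertices with unit weights, and let $a=0$, $B=1$ and $\alpha=1/(2\lambda_2)=1/10$. That function is then $5\xi^2+\frac12\eta^2$, and its derivative along \eqref{mode} at $(\xi,\eta)=(1,-2)$ equals $1$.

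\section{Conclusion}

On a connected undirected graph, under Assumption \ref{ass}, Condition \ref{cond} and the bound $\alpha\ge1/(2\lambda_2)$, exponential adaptive consensus follows by adding the two identities \eqref{local}. The graph determines the required gain, while the guaranteed exponent is determined by the Riccati matrix and the stored data. Uniform quantization changes the sum by a single inner product, which produces an error of order $\sigma$.

\end{document}
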